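# Minimax $L^p$ Rates for Deep Compositional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression over deep compositions of smooth low-dimensional functions under $L^p$ loss. For $s$-smooth components of $t$ variables, the $L^2$ rate $n^{-s/(2s+t)}$ does not involve the ambient dimension $d$. We determine how far this property extends beyond $p=2$. For every $s\ge1$ and $t<d$, the $L^2$ rate remains the exact minimax rate for $p<2+t/s$, and it fails by a power of $n$ for every $p>2+t/s$. At the threshold, noninteger smoothness costs exactly the replacement of $n$ by $n/\log n$. These results extend to components of unequal smoothness and arity. Above the threshold, for $1\le s\le2$ and sufficiently many components, we identify the minimax exponent as
$$\frac{s+(d_*-t)/p}{2s+d_*},\qquad d_*=t+\frac{d-t}{s}.$$
For $s>2$ we determine it up to a factor $(1+1/(d-t))^2$. A single estimator attains the upper bounds for all $p$. The main analytic tool is an interpolation inequality that controls a composition of any fixed depth by its averages over ellipsoids.

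## 1 Introduction

Compositional models are a standard explanation for the success of deep learning in high dimension. In these models the regression function is computed by a network of smooth components, each depending on a few variables. Examples include additive models with unknown links (Horowitz and Mammen, 2007), hierarchical interaction models (Kohler and Krzyżak, 2017), and Kolmogorov–Arnold networks (KANs) with smooth edge functions (Liu et al., 2024).

Their theory under $L^2$ loss is well developed. When the components are $s$-smooth and $t$-variate, neural network estimators attain the rate $n^{-s/(2s+t)}$ up to logarithmic factors, whatever the input dimension (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler and Langer, 2026). A small $L^2$ error, however, allows large errors on small subpopulations. Such errors are measured by $L^p$ norms with $p>2$, which also govern the worst-case risk under covariate shift.

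For Hölder balls the minimax rate is the same for all finite $p$ (Stone, 1982). Much less is known for compositions. The closest work is that of Juditsky, Lepski and Tsybakov (2009). They found the sup-norm rate for a single composition $f\circ G$, with $G$ a function of all $d$ variables and both smoothness indices at most two. They also observed that bivariate additive models with an unknown link have a slower rate in $L^\infty$ than in $L^2$. For neural network estimators, Imaizumi (2023) proved sup-norm rates over Hölder and Besov classes, and Ding et al. (2026) gave uniform upper bounds for smooth activations. To our knowledge, the literature does not determine which $L^p$ losses retain the compositional rate, or what the rate becomes when it is lost.

We give three results on these questions. First, we show that the $L^2$ rate holds in $L^p$, without logarithmic factors, for all $p<2+t/s$. Second, we prove that this threshold is sharp at every smoothness $s\ge1$, already for networks with three components. Third, we find the exponent above the threshold for $1\le s\le2$, and we give bounds for $s>2$ whose ratio tends to one as $d$ grows.

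A change of exponent with $p$ is familiar for spatially inhomogeneous classes (Donoho et al., 1995; Nemirovski, 2000). Here every component is uniformly smooth, and the inhomogeneity is created by composition.

## 2 Model assumptions and setup

**Notation.** Write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality, and $B(x,r)$ is a closed Euclidean ball. Matrices carry the operator norm. We write $\nabla^i$ for the $i$th derivative and $\partial_y=y\cdot\nabla$. For $s\ge1$ and $k=\lceil s\rceil-1$, set
$$\|\varphi\|_{C^s}=\max_{i\le k}\|\nabla^i\varphi\|_\infty+\sup_{z\ne z'}\frac{|\nabla^k\varphi(z)-\nabla^k\varphi(z')|}{|z-z'|^{s-k}}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p$, $d$, the parameters of the function class and the quantities in the assumptions. They never depend on $n$ or on the individual function. Rates are stated for large $n$.

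**Regression model.** We observe independent pairs $(X_i,Y_i)$, $i\in[n]$, with
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X,\qquad \xi_i\sim N(0,1),$$
where $\xi_i$ is independent of $X_i\in\mathbb R^d$. For a class $\mathcal F$, a set $\Omega\subset\mathbb R^d$ and $1\le p<\infty$, define
$$R_n(\hat f,p)=\sup_{f_0\in\mathcal F}\Big(\mathbb E\|\hat f-f_0\|_{L^p(\Omega)}^p\Big)^{1/p},\qquad R_n(p)=\inf_{\hat f}R_n(\hat f,p).$$

### 2.1 Compositional classes

**Definition 2.1 (Compositional class).** Let $\mathcal P$ be a finite set of pairs $(s,t)\in[1,\infty)\times\mathbb N$, and let $m\in\mathbb N$ and $K\ge1$. The class $\mathcal F=\mathcal F(\mathcal P,m,K)$ consists of the functions
$$f=\sum_{v=1}^m\lambda_vu_v,\qquad u_v=\varphi_v\circ w_v,\qquad w_v(x)=A_vx+\sum_{i<v}\beta_{vi}u_i(x)\in\mathbb R^{t_v}.$$
Here $(s_v,t_v)\in\mathcal P$, the component $\varphi_v:\mathbb R^{t_v}\to\mathbb R$ satisfies $\|\varphi_v\|_{C^{s_v}}\le K$, and all entries of $\lambda_v,A_v,\beta_{vi}$ lie in $[-K,K]$. When $\mathcal P=\{(s,t)\}$ we write $\mathcal F_{s,t}(m,K)$.

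Every acyclic graph on $m$ nodes is allowed, and the graph is unknown. The case $t=1$ covers KANs with smooth edges. Define
$$\tau=\max_{(s,t)\in\mathcal P}\frac ts,\qquad p_*=2+\tau .$$
In this notation the usual $L^2$ rate is $n^{-1/p_*}$.

### 2.2 Minimum-discrepancy estimators

For $l\ge0$ let $\epsilon_l=2^{-l}$, and let $\mathcal N_l$ be a minimal $\epsilon_l$-net of $\mathcal F$ in the supremum norm on $\Omega$. Let $\mathcal A_l$ consist of the sets $\{x\in\Omega:f_1(x)-f_2(x)>4\epsilon_l\}$ with $f_1,f_2\in\mathcal N_l$. With $n_A=|\{i:X_i\in A\}|$ and $0/0=0$, put
$$\Delta_1(f)=\sup_{l\ge0}\max_{A\in\mathcal A_l}\frac{\big|\sum_{i:X_i\in A}(Y_i-f(X_i))\big|}{(n_A\,\epsilon_l^{-\tau})^{1/2}}.$$

The second discrepancy uses the design density $p_X$. Let $v_n=(\log n)/n$, and let $\mathcal E_n$ be a maximal family of ellipsoids in $\Omega$ whose pairwise symmetric differences have volume at least $1/n$. Put
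$$\Delta_2(f)=\max_{E\in\mathcal E_n}\frac{\big|n^{-1}\sum_{i:X_i\in E}Y_i/p_X(X_i)-\int_Ef\big|}{\{v_n(|E|+v_n)\}^{1/2}}.$$

Fix a sequence in $\mathcal F$ that is dense for the supremum norm on $\Omega$. Let $\hat f$ be its first element that minimizes $\Delta_1$ over $\mathcal F$ up to an additive error of $1$. Define $\tilde f$ in the same way from $\max\{\Delta_1,\Delta_2\}$. Both discrepancies are continuous in $f$, so these estimators exist and are measurable.

The first discrepancy is a multilevel version of the minimum-distance method of Yatracos (1985). The second follows the multiscale residual criteria described by Nemirovski (2000).

## 3 Main results

**Assumptions.**

- **(A1)** The set $\Omega$ is bounded, Borel and has nonempty interior. The law $P_X$ has bounded support and a density $p_X\le C_X$, with $p_X\ge1/C_X$ on $\Omega$.
- **(A2)** The maximum defining $\tau$ is attained at a pair $(s,t)$ with $t<d$.

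Assumption (A1) includes the uniform design on $\Omega=[0,1]^d$. Assumption (A2) says that a hardest component depends on fewer than $d$ variables. From now on $(s,t)$ denotes this pair. For $D\ge t$ define
$$\alpha(p,D)=\frac{s+(D-t)/p}{2s+D}=\frac{2s+t}{2s+D}\cdot\frac1{p_*}+\frac{D-t}{2s+D}\cdot\frac1p. \tag{1}$$

**Proof strategy.** The upper bounds control the error $g$ in two ways:
$$\text{(i)}\ \ |\{x\in\Omega:|g(x)|>\epsilon\}|\lesssim \frac{\epsilon^{-p_*}}{n}\ \text{ for all }\epsilon>0,\qquad \text{(ii)}\ \ \sup_\Omega|g|\lesssim v_n^{s/(2s+d_*)},$$
with $d_*$ defined in (2) below. Property (i) follows from metric entropy (Lemma B.1). Property (ii) follows from an interpolation inequality for compositions (Proposition B.4). Integrating (i) up to the level in (ii) gives the exponent (1).

For the lower bounds, we subtract from a component a copy whose argument is shifted on a small region. The difference keeps the degrees of freedom of the component but vanishes outside that region.

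### 3.1 Dimension-free upper bounds

**Theorem 3.1 (Upper bounds).** Under (A1), the estimator $\hat f$, which depends on neither $p$ nor $P_X$, satisfies
$$R_n(\hat f,p)\lesssim\begin{cases}n^{-1/p_*},&p<p_*,\\ (\log n/n)^{1/p_*},&p=p_*,\\ n^{-1/p},&p>p_*.\end{cases}$$

*Proof.* See Appendix C.1.

### 3.2 Sharpness of the threshold

**Theorem 3.2 (Lower bounds).** Suppose (A1) and (A2) hold.

1. If $k\in\{0,\dots,d-t\}$ and $m\ge2^k+k$, then $R_n(p)\gtrsim n^{-\alpha(p,\,t+k/s)}$ for every $p$.
2. If $s\notin\mathbb N$ and $m\ge s+t/2+3$, then $R_n(p_*)\gtrsim(\log n/n)^{1/p_*}$.

*Proof.* See Appendix C.2.

By (1), $\alpha(p,t)=1/p_*$, while $\alpha(p,D)<1/p_*$ whenever $D>t$ and $p>p_*$. Taking $k=0$ and $k=1$ gives the following.

**Corollary 3.3 (Phase transition).** Suppose (A1) and (A2) hold and $m\ge3$. Then $R_n(p)\asymp n^{-1/p_*}$ for $p<p_*$. For every $p>p_*$, the ratio $R_n(p)/n^{-1/p_*}$ grows at least as a positive power of $n$. Under the conditions of Theorem 3.2(2), $R_n(p_*)\asymp(\log n/n)^{1/p_*}$.

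**Remark 3.4 (Covariate shift).** Suppose $P_X(\Omega)=1$, and let $\mathcal Q_q$ be the set of probability laws $Q$ with $\|dQ/dP_X\|_{L^q(P_X)}\le2$, where $1<q<\infty$. By duality,
$$\sup_{Q\in\mathcal Q_q}\|g\|_{L^2(Q)}\asymp\|g\|_{L^{2q/(q-1)}(P_X)}.$$
For the lower bound, add a constant to the extremal weight so that it becomes a density. Hence the compositional rate survives the worst shift in $\mathcal Q_q$ when $q>1+2/\tau$, and it fails when $q<1+2/\tau$.

### 3.3 Rates above the threshold

To identify the exponent for $p>p_*$ we add two conditions.

- **(B1)** The class is $\mathcal F_{s,t}(m,K)$ with $t<d$.
- **(B2)** The density $p_X$ is known, and $\Omega$ is a union of closed balls of a fixed radius $r_0\in(0,1]$.

The geometric condition excludes corners. It allows a design supported on a ball, with the loss measured up to the boundary. It also allows a design on a cube, with the loss measured on a rounded subcube. Define
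$$\sigma=s\wedge2,\qquad d_*=t+\frac{d-t}{\sigma}. \tag{2}$$

**Theorem 3.5 (Rates above the threshold).** Suppose (A1), (B1) and (B2) hold. The estimator $\tilde f$ satisfies the bounds of Theorem 3.1, and for every $p>p_*$,
$$R_n(\tilde f,p)\lesssim n^{-\alpha(p,d_*)}(\log n)^{\frac{s(1-p_*/p)}{2s+d_*}}. \tag{3}$$
Conversely:

1. If $1\le s\le2$ and $m\ge2^{d-t}+d-t$, then $R_n(p)\gtrsim n^{-\alpha(p,d_*)}$.
2. If $s>2$ and $m\ge d-t+2$, then $R_n(p)\gtrsim n^{-\alpha'}$, where
$$\alpha'=\frac{s+(d_*-t+\frac12)/p}{2s+d_*-\frac12}\le\Big(1+\frac1{d-t}\Big)^2\alpha(p,d_*).$$

*Proof.* See Appendix C.3.

In case 1 the minimax exponent is therefore $\min\{1/p_*,\alpha(p,d_*)\}$ for every finite $p$. The lower bound uses only two layers of components, so additional depth does not change this exponent.

**Example 3.6 (Kolmogorov–Arnold networks).** For $t=1$ the threshold is $2+1/s\le3$. Thus no finite smoothness of the edges preserves the univariate rate in $L^4$ when $d\ge2$. For $s=2$ and $m$ as in case 1, the $L^2$ exponent is $2/5$ in every dimension. The $L^4$ exponent is $(d+15)/(4d+36)$, which decreases to $1/4$.

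## 4 Conclusion and discussion

We have shown that the compositional $L^2$ exponent extends to $L^p$ exactly up to $p=2+\tau$. Beyond that point, an estimator must resolve small regions in which a network can concentrate all the degrees of freedom of one component. For smoothness at most two, the smallest such regions determine the exponent.

Several questions remain. For $s>2$ and $p>p_*$, our bounds bracket the exponent but do not determine it. For $s\le2$, we do not know whether the logarithm in (3) is needed, or whether the lower bound requires exponentially many components in $d-t$. It would also be useful to extend Theorem 3.5 to unknown design densities and unequal smoothness. Finally, our estimators are not designed to be computationally efficient.

## Appendix A. Preliminaries

The class $\mathcal F$ is uniformly bounded and invariant under translations of $x$. The difference of two members belongs to $\mathcal F(\mathcal P,2m,K)$. By the chain rule, members of $\mathcal F_{s,t}(m,K)$ have uniformly bounded $C^s$ norm.

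All components are uniformly Lipschitz, and each $w_v$ maps $\Omega$ into a fixed cube. Changing every coefficient by at most $\epsilon$, and every component by at most $\epsilon$ on that cube, therefore changes $f$ by $O(\epsilon)$ on $\Omega$. A $C^s$ ball on a $t$-dimensional cube has metric entropy $O(\epsilon^{-t/s})$ (Kolmogorov and Tikhomirov, 1959). Hence
$$\log|\mathcal A_l|\le2\log|\mathcal N_l|\lesssim\epsilon_l^{-\tau}. \tag{4}$$

Fix a kernel in $C_c^\infty(\mathbb R^t)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\varphi^\delta$ be the convolution of $\varphi$ with this kernel at scale $\delta\le1$. If $\|\varphi\|_{C^s}\le K$, then $\|\varphi^\delta\|_{C^s}\lesssim1$, and Taylor's formula gives
$$\|\nabla^i(\varphi^\delta-\varphi)\|_\infty\lesssim\delta^{s-i}\quad(0\le i<s),\qquad \|\nabla^i\varphi^\delta\|_\infty\lesssim\delta^{-(i-s)_+}\quad(i\ge0). \tag{5}$$
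Here and below, constants may depend on the order of differentiation.

Let $T_yg=g(\cdot+y)$. We use the bound
$$|(I-T_y)^Ng(x)|\le\sup_{0\le a\le N}|\partial_y^Ng(x+ay)|. \tag{6}$$
We also use John's theorem: a symmetric convex body $W\subset\mathbb R^d$ contains a centered ellipsoid $E$ with $W\subset\sqrt d\,E$.

## Appendix B. Auxiliary results

### B.1 Level sets of the error

Call a sequence of nonnegative random variables *moment-bounded* if each of its moments is bounded uniformly in $n$ and $f_0\in\mathcal F$.

**Lemma B.1 (Weak-type bound).** Under (A1), $\Delta_1(f_0)$ is moment-bounded. Moreover, there is a moment-bounded $Z'$ with the following property. If $f\in\mathcal F$ and $\max\{\Delta_1(f),\Delta_1(f_0)\}\le Z$, then
$$|\{x\in\Omega:|f(x)-f_0(x)|>\epsilon\}|\lesssim(Z^2+Z')\,\frac{\epsilon^{-p_*}}n\qquad\text{for all }\epsilon>0.$$

*Proof.* Condition on the design. The Gaussian tail bound and (4) give
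$$\mathbb P(\Delta_1(f_0)>z)\le\sum_{l\ge0}2\exp\{(C-z^2/2)\epsilon_l^{-\tau}\},$$
which proves the first claim.

Let $Z'$ be the supremum of $nP_X(A)\epsilon_l^\tau$ over all $l$ and all $A\in\mathcal A_l$ with $n_A<nP_X(A)/2$, with $\sup\emptyset=0$. For a fixed $A$, the last event has probability at most $e^{-nP_X(A)/8}$ by Chernoff's bound. Thus
$$\mathbb P(Z'>z)\le\sum_{l\ge0}\exp\{(C-z/8)\epsilon_l^{-\tau}\},$$
so $Z'$ is moment-bounded. By its definition,
$$nP_X(A)\le2n_A+Z'\epsilon_l^{-\tau}\qquad(A\in\mathcal A_l).$$

Choose $f_1,f_2\in\mathcal N_l$ within $\epsilon_l$ of $f,f_0$, respectively, and let $A=\{f_1-f_2>4\epsilon_l\}\cap\Omega$. This set contains $\{f-f_0>6\epsilon_l\}\cap\Omega$, and $f-f_0>2\epsilon_l$ on it. Consequently
$$2\epsilon_ln_A\le\sum_{i:X_i\in A}(f-f_0)(X_i)\le2Z(n_A\epsilon_l^{-\tau})^{1/2}.$$
It follows that $n_A\le Z^2\epsilon_l^{-p_*}$, and so
$$|A|\le C_XP_X(A)\lesssim(Z^2+Z')\epsilon_l^{-p_*}/n.$$
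The same argument applies to $f_0-f$. The claim for all $\epsilon$ follows by monotonicity and the uniform boundedness of $\mathcal F$. ∎

### B.2 Local decomposition

Throughout this subsection, $s>1$, $g\in\mathcal F_{s,t}(m,K)$ and $x_0\in\mathbb R^d$. Let $G_v=\nabla w_v(x_0)\in\mathbb R^{t\times d}$, so that $\|G_v\|\lesssim1$. Fix $0<\rho\le1$ and an integer $J\ge0$ such that $\eta=2^{-J}\rho$ satisfies $\rho^\sigma\le\eta$.

For $j\in\{0,\dots,J\}^m$ define the symmetric convex body
$$C_j=\{y:|y|\le\rho,\ |G_vy|\le2^{-j_v}\rho\text{ for all }v\},$$
and set
$$b=J-\max_vj_v,\qquad \mu=\sum_vj_v-\max_vj_v,\qquad a_j=\begin{cases}\eta^s2^{sb},&\mu=0,\\ \eta^s2^{(s-1)b-s\mu},&\mu>0.\end{cases}$$
The next lemma splits $g$ into pieces of amplitude $a_j$ that are smooth at the scale of $C_j$.

**Lemma B.2 (Local decomposition).** There are a polynomial $\pi$ of degree less than $s$ and smooth functions $g_j$ such that, on $B(x_0,\rho)$,
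$$\Big|g-\pi-\sum_jg_j\Big|\lesssim\eta^s,\qquad |\partial_y^lg_j|\lesssim a_j\quad(y\in C_j,\ l\ge0).$$

*Proof.* *Step 1: Construction.* Write $\delta_v=2^{-j_v}\rho$ and $S=\{v:j_v>0\}$. Let $g^{[j]}$ be the network obtained by replacing each $\varphi_v$ by $\varphi_v^{\delta_v}$. Let $\pi$ be the Taylor polynomial of $g^{[0]}$ at $x_0$ of degree $\lceil s\rceil-1$. Define
$$g_0=g^{[0]}-\pi,\qquad g_j=\sum_{V\subset S}(-1)^{|V|}g^{[j-\mathbf 1_V]}\quad(j\ne0).$$
The sum $\pi+\sum_jg_j$ telescopes to $g^{[(J,\dots,J)]}$. By (5) and the Lipschitz property of the components, this function is within $O(\eta^s)$ of $g$.

*Step 2: The piece $j=0$.* Since $\|g^{[0]}\|_{C^s}\lesssim1$, Taylor's formula gives $|\nabla^lg_0|\lesssim\rho^{s-l}$ on $B(x_0,\rho)$ for $l<s$.

For larger $l$, we use
$$(i-s)_++\sum_{a=1}^i(l_a-s)_+\le(l-s)_+\qquad\text{when } l_a\ge1,\ \sum_al_a=l.$$
This holds because $(i-1)+\sum_a(l_a-1)=l-1$ and $z\mapsto(z-s+1)_+$ is superadditive on $[0,\infty)$. The chain rule, (5) and induction over the nodes then give $|\nabla^lg^{[0]}|\lesssim\rho^{-(l-s)_+}$. Hence $|\partial_y^lg_0|\lesssim\rho^s=a_0$ for all $l$ and all $|y|\le\rho$.

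*Step 3: Spatial derivatives.* Fix $j\ne0$ and $y\in C_j$. For $v\in S$ put $\chi_v=\varphi_v^{\delta_v}-\varphi_v^{2\delta_v}$. For $\theta\in[0,1]^S$, consider the network $g^\theta$ with components
$$\phi_v=\varphi_v^{2\delta_v}+\theta_v\chi_v\quad(v\in S),\qquad \phi_v=\varphi_v^\rho\quad(v\notin S),$$
and node values $w_v^\theta,u_v^\theta$. Writing $\partial_V=\prod_{v\in V}\partial/\partial\theta_v$, we have
$$g_j=\int_{[0,1]^S}\partial_Sg^\theta\,d\theta.$$
By (5),
$$|\nabla^i\phi_v|\lesssim\delta_v^{1-i}\ \ (i\ge1),\qquad|\nabla^i\phi_v|\lesssim\delta_v^{\sigma-i}\ \ (i\ge2),\qquad|\nabla^i\chi_v|\lesssim\delta_v^{s-i}\ \ (i\ge0). \tag{7}$$

The gradient $\nabla\varphi_v$ is $(\sigma-1)$-Hölder, and $|\nabla\phi_v-\nabla\varphi_v|\lesssim\rho^{\sigma-1}$. Induction on $v$ gives, on $B(x_0,\rho)$,
$$|w_v^\theta-w_v(x_0)|\lesssim\rho,\qquad|\nabla w_v^\theta-G_v|\lesssim\rho^{\sigma-1}.$$
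Since $\rho^\sigma\le\eta\le\delta_v$, it follows that $|\partial_yw_v^\theta|\lesssim\delta_v$.

We next show by induction on $v$ that
$$|\partial_y^lw_v^\theta|+|\partial_y^lu_v^\theta|\lesssim\rho^\sigma\qquad(l\ge2).$$
The bound for $w_v^\theta$ follows from those for earlier nodes. In particular $|\partial_y^lw_v^\theta|\lesssim\delta_v$ for all $l\ge1$. In the chain rule for $\partial_y^lu_v^\theta$, the term containing $\nabla\phi_v$ is $O(\rho^\sigma)$. A term containing $\nabla^i\phi_v$ with $i\ge2$ is $O(\delta_v^{\sigma-i}\delta_v^i)=O(\rho^\sigma)$. This completes the induction.

*Step 4: Mixed derivatives.* Let $\delta_*=\min_v\delta_v=\eta2^b$ and $\Lambda_V=\prod_{v\in V}(\delta_v^s/\delta_*)$. We claim that, for nonempty $V\subset S$ and $l\ge0$,
$$|\partial_V\partial_y^lw_v^\theta|+|\partial_V\partial_y^lu_v^\theta|\lesssim\delta_*\Lambda_V. \tag{8}$$
We again induct on $v$, and the bound for $w_v^\theta$ follows from earlier nodes. Together with Step 3, it shows that every derivative $\partial_V\partial_y^lw_v^\theta$ of positive total order is $O(\delta_v\Lambda_V)$, including when $V=\emptyset$.

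Suppose $v\notin V$. Each term of $\partial_V\partial_y^lu_v^\theta$ is $\nabla^i\phi_v$ applied to $i$ derivatives of $w_v^\theta$, whose parameter sets are disjoint with union $V$. At least one of these sets is nonempty, and we use (8) for that factor. By (7), the term is
$$O(\delta_v^{1-i}\cdot\delta_*\delta_v^{i-1}\Lambda_V)=O(\delta_*\Lambda_V).$$

Suppose $v\in V$. Since $w_v^\theta$ does not depend on $\theta_v$, we have $\partial u_v^\theta/\partial\theta_v=\chi_v(w_v^\theta)$. Each term is now
$$O(\delta_v^{s-i}\delta_v^i\Lambda_{V\setminus\{v\}})=O(\delta_*\Lambda_V).$$
This proves (8).

Taking $V=S$ gives
$$|\partial_y^lg_j|\lesssim\delta_*\Lambda_S=\eta^s2^{s(b-\mu)}(\rho^s/\delta_*)^{|S|-1}.$$
Finally, $\rho^s/\delta_*\le2^{-b}$, and $|S|\ge2$ exactly when $\mu>0$. The right-hand side is therefore at most $a_j$. ∎

**Lemma B.3 (Volume gain).** Suppose $\mu\le(1-1/s)b$, $0\le k\le J$ and $\delta\ge2^k\eta$. Then
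$$|C_j+B(0,\delta)|\gtrsim\rho^{d-t}\eta^t\,2^{k/(3s)}.$$

*Proof.* Partition $G_vB(0,\rho/2)$ into $O((1+2^{j_v}\|G_v\|)^t)$ sets of diameter at most $2^{-j_v}\rho$. Intersect their preimages in $B(0,\rho/2)$ over all $v$. The difference of two points in one resulting cell lies in $C_j$. The largest cell gives
$$|C_j|\gtrsim\rho^d\prod_v(1+2^{j_v}\|G_v\|)^{-t}\gtrsim\rho^{d-t}\eta^t2^{t(b-\mu)}\ge\rho^{d-t}\eta^t2^{b/s}. \tag{9}$$
This proves the claim if $b\ge k/3$.

Otherwise, choose $v$ with $j_v=J-b$, so that $j_v\ge k/3$. If $\|G_v\|\le2^{-k/3}$, then $1+2^{j_v}\|G_v\|\le2^{1+j_v-k/3}$. The second inequality in (9) then improves by a factor $2^{k/3}$.

If $\|G_v\|>2^{-k/3}$, then $C_j$ lies in a slab of half-width $\eta2^b/\|G_v\|\le2^{-k/3}\delta$. Hence $C_j+B(0,\delta)$ contains at least a constant times $2^{k/3}$ translates of $C_j$ with disjoint interiors. ∎

### B.3 An interpolation inequality

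For $v>0$ define
$$[g]_v=\sup\Big\{\frac{|\int_Eg|}{(|E|+v)^{1/2}}:E\subset\Omega\text{ an ellipsoid}\Big\}.$$

**Proposition B.4 (Interpolation inequality).** Let $\Omega$ be as in (B2), and let $s\ge1$ and $t<d$. For all $g\in\mathcal F_{s,t}(m,K)$ and $0<h\le1$,
$$\sup_\Omega|g|\lesssim h^s+h^{-d_*/2}[g]_{h^{d_*}}.$$

**Proof outline.** We split $g$ into dyadic frequency bands. In each band, the pieces of Lemma B.2 that matter fall into a bounded number of groups with similar bodies $C_j$. One averaging operator reproduces each group, and we combine these operators by a Boolean sum, as in blending approximation (Gordon, 1971). Orienting windows by the gradient of an inner function is an idea of Juditsky, Lepski and Tsybakov (2009), who used it for a single composition.

*Proof.* Since $g$ is bounded, we may assume that $h$ is smaller than a fixed constant. Write $\Xi=h^{-d_*/2}[g]_{h^{d_*}}$.

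Fix $x_0\in\Omega$. It lies in a ball of radius $r_0$ contained in $\Omega$. Let $\nu$ be the unit vector from $x_0$ toward the center of that ball, chosen arbitrarily if $x_0$ is the center. Then
$$\Gamma=\{z:|z|^2\le r_0\,z\cdot\nu\}$$
is a ball with $0\in\Gamma\subset B(0,1)$ and $x_0+\Gamma\subset\Omega$.

If $s>1$, then $d_*/d>1/\sigma$. We fix $0<\gamma\le1/(18sd)$ with $(1+\gamma)/\sigma<d_*/d$, and an integer $N\ge4s/\gamma$. If $s=1$, take $N=1$.

*Step 1: Frequency bands.* Let $U$ be the sum of two independent random vectors in $\Gamma/(2N)$, one uniform and one with a smooth density that is fixed up to rotation. Define
$$M_\delta=I-\mathbb E(I-T_{\delta U})^N,\qquad L_\delta=M_\delta-M_{2\delta}.$$
The operator $M_\delta$ integrates against a smooth kernel at scale $\delta$, supported in $\delta\Gamma$. It reproduces polynomials of degree less than $N$. It is also a signed mixture, of total mass at most $2^N$, of averages over balls of radius comparable to $\delta$.

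Let $k_*$ be the least nonnegative integer with $2^{k_*}h\ge h^{d_*/d}$. Then
$$g(x_0)=(g-M_hg)(x_0)+\sum_{k=0}^{k_*-1}L_{2^kh}g(x_0)+M_{2^{k_*}h}g(x_0).$$
The first term and the summand $k=0$ are $O(h^s)$, because $\|g\|_{C^s}\lesssim1$. The last term is $O(\Xi)$, because its balls have volume $\gtrsim h^{d_*}$.

If $s=1$, then $k_*=0$ and the proof is complete. For $s>1$ it suffices to prove the summable bound
$$|L_\delta g(x_0)|\lesssim k^{m+1}2^{-s\gamma k}h^s+2^{-k/(12s)}\,\Xi,\qquad\delta=2^kh,\quad1\le k<k_*. \tag{10}$$

*Step 2: Negligible pieces.* Set
$$\eta=2^{-\gamma k}h,\qquad J=\lfloor\log_2\eta^{1/\sigma-1}\rfloor,\qquad\rho=2^J\eta,$$
so that $\eta^{1/\sigma}/2<\rho\le\eta^{1/\sigma}$. We have $\eta\ge h^{1+\gamma}$ and $\delta<h^{d_*/d}$. The choice of $\gamma$ thus gives $4\delta\le\rho$ for small $h$. In particular $J\ge k$.

Apply Lemma B.2, and note that $L_\delta\pi=0$. At most $m(\mu+1)^m$ indices share a given pair $(b,\mu)$. The following estimates hold on $B'=B(x_0,\rho/2)$.

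Suppose $b\ge4k$. The body $C_j$ contains a centered ball of radius $c\eta2^b$, and $\delta/\eta\le2^{b/2}$. By (6),
$$|L_\delta g_j|\lesssim a_j\Big(\frac{\delta}{\eta2^b}\Big)^N\le\eta^s2^{(s-N/2)b-s\mu}.$$
These terms sum to $O(\eta^s)$.

Suppose $b<4k$ and $\mu>(1-1/s)b$. Then $|L_\delta g_j|\lesssim\eta^s2^{(s-1)b-s\mu}$, and these terms sum to $O(k^{m+1}\eta^s)$.

Let $\mathcal J$ be the set of remaining indices, for which $b<4k$ and $\mu\le(1-1/s)b$. We have shown that
$$L_\delta g=\sum_{j\in\mathcal J}L_\delta g_j+O(k^{m+1}\eta^s)\quad\text{on }B'. \tag{11}$$

*Step 3: Averaging sets.* Each $j\in\mathcal J$ has one coordinate in $(J-4k,J]$ and all others in $[0,4k)$. Hence $|\mathcal J|\lesssim k^m$. We can also split $\mathcal J$ into at most $m_0=m\lceil4/\gamma\rceil^m$ groups, within which corresponding coordinates differ by at most $\gamma k$.

Put $W_j=C_j+B(0,\delta)$. For each group $i$, let $E_i$ be the John ellipsoid of $W_j$ for one member $j$ of the group. Then $E_i\subset2^{\gamma k}W_j$ for every member $j$. By John's theorem and Lemma B.3,
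$$B(0,\delta/\sqrt d)\subset E_i\subset B(0,2\rho),\qquad|E_i|\gtrsim\eta^{d_*}2^{k/(3s)}.$$

Let $z_i$ maximize $z\cdot\nu$ over $E_i$, and define
$$F_i=\kappa\big(z_i+\tfrac12E_i\big),\qquad\kappa=\frac{r_0\,2^{-2\gamma k}}{36Nm_0\sqrt d}.$$
Every $y\in F_i$ satisfies $y\cdot\nu\ge\kappa\delta/(2\sqrt d)$ and $|y|\le3\kappa\rho$. Since $\rho^2\le\rho^\sigma\le\delta$, it follows that $2Nm_0|y|^2\le r_0\,y\cdot\nu$. Therefore
$$2Nm_0F_i\subset\Gamma\cap B(0,\rho),\qquad F_i\subset2^{-\gamma k}W_j\quad\text{for all } j\text{ in group }i. \tag{12}$$
The bounds $d_*\le d$ and $\gamma\le1/(18sd)$ give
$$|F_i|\gtrsim h^{d_*}2^{k/(3s)-3d\gamma k}\ge h^{d_*}2^{k/(6s)}. \tag{13}$$

*Step 4: Combining the averages.* Let $U_i$ be uniform on $F_i$, and put
$$Q=\prod_i\mathbb E(I-T_{U_i})^N.$$
The factors commute. By (12), $Q$ integrates against a signed measure of total variation at most $2^{Nm_0}$, supported in $(\Gamma/2)\cap B(0,\rho/2)$.

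For $y=y'+y''$ with $y'\in C_j$ and $|y''|\le\delta$, we have $|\partial_y^NL_\delta g_j|\lesssim a_j$ on $B'$. Indeed, derivatives along $y'$ can be placed on $g_j$, and derivatives along $y''$ on the kernel of $L_\delta$.

For $j\in\mathcal J$, apply the factor of $Q$ belonging to its own group first. Then (6) and (12) give
$$|QL_\delta g_j(x_0)|\lesssim2^{-\gamma kN}a_j\le2^{-\gamma kN+4sk}\eta^s\le\eta^s.$$
With (11), this yields $|QL_\delta g(x_0)|\lesssim k^{m+1}\eta^s$.

Every term in the expansion of $I-Q$ contains an average over $lF_i$, for some $i$ and some $l\in[N]$. So $(I-Q)L_\delta g(x_0)$ is a signed mixture, of bounded total mass, of averages of $g$ over translates of these ellipsoids. The translates lie in
$$x_0+\Gamma/2+2\delta\Gamma\subset x_0+\Gamma\subset\Omega.$$
By (13), each average is $O(2^{-k/(12s)}\Xi)$. Adding the two bounds proves (10). ∎

### B.4 A testing bound

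The following is a form of Assouad's lemma.

**Lemma B.5 (Hypercube bound).** Let $(f_a)$ be a finite family with $n\|f_a\|_{L^2(P_X)}^2\le1$. Suppose $f_\omega=\sum_a\omega_af_a\in\mathcal F$ for all sign vectors $\omega$. Suppose also that there are disjoint sets $S_a\subset\Omega$ and numbers $c_a>0$ such that $\omega_af_\omega\ge c_a$ on $S_a$ for all $\omega$. Then
$$R_n(p)^p\gtrsim\sum_ac_a^p|S_a|.$$

*Proof.* Let $\omega,\omega'$ differ only at $a$. The corresponding sample laws have Kullback–Leibler divergence $2n\|f_a\|_{L^2(P_X)}^2\le2$. The integral of the minimum of their densities is therefore at least $e^{-2}/2$ (Tsybakov, 2009, Lemma 2.6).

For any function $f$, we have $|f-f_\omega|^p+|f-f_{\omega'}|^p\ge c_a^p$ on $S_a$. The two expected losses on $S_a$ thus sum to at least $e^{-2}c_a^p|S_a|/2$. Average over $\omega$ and sum over $a$. ∎

## Appendix C. Proofs of the main results

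### C.1 Proof of Theorem 3.1

Apply Lemma B.1 to $\hat f$ with $Z=\Delta_1(f_0)+1$. Since $\mathcal F$ is uniformly bounded,
$$\mathbb E\|\hat f-f_0\|_{L^p(\Omega)}^p\lesssim\int_0^C\epsilon^{p-1}\Big(1\wedge\frac{\epsilon^{-p_*}}n\Big)\,d\epsilon.$$
The integral is of order $n^{-p/p_*}$ for $p<p_*$, of order $(\log n)/n$ for $p=p_*$, and of order $1/n$ for $p>p_*$. ∎

### C.2 Proof of Theorem 3.2

By translation, assume $[-\ell,\ell]^d\subset\Omega$ for some $\ell\in(0,1)$. Fix $\zeta\in C_c^\infty((-1,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. Write $x'=(x_1,\dots,x_t)$, let $e_1$ be the first basis vector of $\mathbb R^t$, and set
$$\Phi_{h,z}(x')=c\,h^s\prod_{i=1}^t\zeta\Big(\frac{x_i-z_i}h\Big).$$
For a small constant $c$, any signed sum of these bumps with a common $h\le1$ and disjoint supports has $C^s$ norm at most one. A univariate component is regarded as a $t$-variate component that ignores its other arguments.

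**Part 1.** Let $r=C_1h^{1/s}$, and put $u_i(x)=4h\,\zeta(x_{t+i}/r)$ for $i\in[k]$. For $C_1$ large and $h$ small, these components have $C^s$ norm at most one. Let $z$ range over a grid of spacing $10dh$ in $[-\ell/2,\ell/2]^t$, which has of order $h^{-t}$ points. Define
$$f_z(x)=\sum_{V\subset[k]}(-1)^{|V|}\,\Phi_{h,z}\Big(x'-e_1\sum_{i\in V}u_i(x)\Big).$$
Every signed sum $\sum_z\omega_zf_z$ is computed by the $k$ nodes $u_i$ and by $2^k$ nodes with component $\sum_z\omega_z\Phi_{h,z}$. It therefore lies in $\mathcal F$.

If some $u_i(x)=0$, the terms of $f_z(x)$ cancel in pairs. Thus $f_z$ is supported where $\|x'-z\|_\infty\le(4k+1)h$ and $|x_{t+i}|\le r$ for all $i\in[k]$. By (A1),
$$\|f_z\|_{L^2(P_X)}^2\lesssim h^{2s+t+k/s}.$$
Taking $h$ to be a small multiple of $n^{-1/(2s+t+k/s)}$ makes this at most $1/n$.

Let $S_z$ be the set of $x\in[-\ell,\ell]^d$ with $\|x'-z\|_\infty\le h/2$ and $|x_{t+i}|\le r/2$ for all $i\in[k]$. On $S_z$ every $u_i$ equals $4h$, so only the term $V=\emptyset$ is nonzero. There $f_z=ch^s$, and all other $f_{z'}$ vanish. Since $|S_z|\asymp h^tr^k$, Lemma B.5 gives
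$$R_n(p)^p\gtrsim h^{-t}\cdot h^{sp}\cdot h^tr^k\asymp h^{sp+k/s}\asymp n^{-p\,\alpha(p,\,t+k/s)}.$$

**Part 2.** We use a logarithmic number of scales in a single component.

*Step 1: Construction.* Put
$$q=2s+t,\qquad N=\lfloor q/2\rfloor+1,\qquad H=n^{-1/q},\qquad \varrho=H^{1/(s+2)}.$$
Write $y=x_{t+1}$ and define
$$u(y)=H(y^2+\varrho^2)^{-1/(2q)}.$$
Then $\|u\|_{C^s}\lesssim H\varrho^{-1/q-\lceil s\rceil}\to0$.

Fix a large constant $B\ge2$. Let $\mathcal H$ be the set of scales $h=B^{-l}$, $l\in\mathbb N$, for which $r_h=(H/h)^q$ lies in $[5^q\varrho,\ell]$. Then $|\mathcal H|\asymp\log n$ and $\max\mathcal H\to0$. For each $h\in\mathcal H$, let $z$ range over a grid of spacing $10Nh$ in $[-\ell/2,\ell/2]^t$, and put
$$f_{h,z}(x)=\sum_{i=0}^N(-1)^i\binom Ni\Phi_{h,z}\big(x'-i\,u(y)e_1\big).$$

*Step 2: Membership in $\mathcal F$.* The function $\Phi_h=\sum_z\omega_{h,z}\Phi_{h,z}$ satisfies $|\nabla^i\Phi_h|\lesssim ch^{s-i}$ for each $i$. Let $a=s-\lfloor s\rfloor\in(0,1)$. An increment of $\nabla^{\lfloor s\rfloor}\sum_h\Phi_h$ over a distance $\delta$ is bounded by a constant times
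$$c\sum_h\big(h^a\wedge\delta h^{a-1}\big)\lesssim c\,\delta^a.$$
Hence $\|\sum_h\Phi_h\|_{C^s}\lesssim c$.

The function $f_\omega=\sum_{h,z}\omega_{h,z}f_{h,z}$ is computed by one node with component $Nu$ and by $N+1$ further nodes, whose components absorb the binomial coefficients. Since $N+2\le m$, it lies in $\mathcal F$ for small $c$ and large $n$.

*Step 3: Size of each perturbation.* For fixed $y$, the $L^2(dx')$ norm of $f_{h,z}$ is at most a constant times $ch^{s+t/2}(1\wedge u(y)/h)^N$. Also $u(y)/h\le(r_h/|y|)^{1/q}$. Since $2N>q$,
$$\|f_{h,z}\|_{L^2(P_X)}^2\lesssim c^2h^q\int_{\mathbb R}\Big(1\wedge\frac{r_h}{|y|}\Big)^{2N/q}dy\lesssim c^2h^qr_h=\frac{c^2}n.$$
For small $c$ this is at most $1/n$.

*Step 4: Separation.* The intervals $I_h=\{y>0:4h\le u(y)\le5h\}$ are disjoint and lie in $[0,\ell]$. Each has length at least $(4^{-q}-5^{-q})r_h$. Let $S_{h,z}$ be the set of $x\in[-\ell,\ell]^d$ with $\|x'-z\|_\infty\le h/2$ and $y\in I_h$.

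On $S_{h,z}$, scale $h$ contributes exactly $\omega_{h,z}ch^s$ to $f_\omega$. By (6), another scale $h'$ contributes at most $Cc\,h'^s(1\wedge5h/h')^N$ in absolute value. Since $N>s$, these contributions sum to at most
$$C'ch^s(B^{-s}+B^{s-N}),$$
with $C'$ independent of $B$. For $B$ large, $\omega_{h,z}f_\omega\ge ch^s/2$ on $S_{h,z}$.

Finally, $sp_*=q$, so Lemma B.5 gives
$$R_n(p_*)^{p_*}\gtrsim\sum_{h\in\mathcal H}h^qr_h=\frac{|\mathcal H|}n\asymp\frac{\log n}n.\qquad∎$$

### C.3 Proof of Theorem 3.5

*Step 1: The ellipsoid statistics.* An ellipsoid in $\Omega$ has the form $z+AB(0,1)$ with $z$ and $A$ bounded. By Steiner's formula, the symmetric difference of two such ellipsoids has volume $O(|z-z'|+\|A-A'\|)$. Hence $|\mathcal E_n|\lesssim n^{d^2+d}$.

The variable $Y\mathbf 1_E(X)/p_X(X)$ has mean $\int_Ef_0$, and its $l$th absolute moment is at most $l!\,C^l|E|$. By Bernstein's inequality, its sample mean deviates by more than $C(\sqrt{|E|x/n}+x/n)$ with probability at most $2e^{-x}$. Taking $x=z\log n$ with $z\ge1$ gives
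$$\mathbb P(\Delta_2(f_0)>Cz)\le2|\mathcal E_n|n^{-z}.$$
Together with Lemma B.1, this shows that
$$Z=1+\max\{\Delta_1(f_0),\Delta_2(f_0)\}$$
is moment-bounded. Both discrepancies of $\tilde f$ are at most $Z$. The proof of Theorem 3.1 therefore applies to $\tilde f$.

*Step 2: The upper bound.* Let $g=\tilde f-f_0\in\mathcal F_{s,t}(2m,K)$. For $E\in\mathcal E_n$,
$$\Big|\int_Eg\Big|\le2Z\{v_n(|E|+v_n)\}^{1/2}.$$
By maximality, every ellipsoid in $\Omega$ is within $1/n\le v_n$ of a member of $\mathcal E_n$ in symmetric difference. Since $g$ is bounded, $[g]_{v_n}\lesssim Zv_n^{1/2}$.

Take $h=v_n^{1/(2s+d_*)}$. Then $h^{d_*}\ge v_n$, so $[g]_{h^{d_*}}\le[g]_{v_n}$. Proposition B.4 gives
$$\sup_\Omega|g|\le CZh^s.$$
For $p>p_*$, Lemma B.1 now yields
$$\|g\|_{L^p(\Omega)}^p\lesssim\frac{Z^2+Z'}n\int_0^{CZh^s}\epsilon^{p-p_*-1}\,d\epsilon\lesssim(Z^2+Z')Z^{p-p_*}\,\frac{h^{s(p-p_*)}}n.$$
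Take expectations and $p$th roots. The identity
$$\frac1p+\frac{s(1-p_*/p)}{2s+d_*}=\alpha(p,d_*)$$
then gives (3).

*Step 3: The lower bounds.* For $s\le2$, apply Theorem 3.2(1) with $k=d-t$.

For $s>2$ we have $d_*=(d+t)/2$. Let
$$u(x)=c_1\sum_{i=t}^d\frac{x_i^2}{1+x_i^2},$$
with $c_1$ small enough that each summand has $C^s$ norm at most one. Let $z$ range over a grid of spacing $10h$ in $[-\ell/2,\ell/2]^{t-1}$, which is a single point if $t=1$. Define
$$f_z(x)=\Phi_{h,(z,0)}\big(x_1,\dots,x_{t-1},u(x)\big).$$
Signed sums of these functions use $d-t+2$ nodes.

The functions $f_z$ have disjoint supports, each of volume $O(h^{t-1+(d-t+1)/2})=O(h^{d_*-1/2})$. Each equals $ch^s$ on a subset of $\Omega$ with volume of order $h^{d_*-1/2}$. Take $h$ to be a small multiple of $n^{-1/(2s+d_*-1/2)}$. Lemma B.5 gives
$$R_n(p)^p\gtrsim h^{-(t-1)}\,h^{sp}\,h^{d_*-1/2}\asymp n^{-p\alpha'}.$$
Comparing numerators and denominators separately,
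$$\frac{\alpha'}{\alpha(p,d_*)}\le\Big(1+\frac1{d-t}\Big)\Big(1+\frac1{4s+d+t-1}\Big)\le\Big(1+\frac1{d-t}\Big)^2.\qquad∎$$
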